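# A Short Regret Proof for Langevin Monte Carlo Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\widetilde O(d\sqrt{dT})$ regret bound of Xu et al. (2022) for Langevin Monte Carlo Thompson Sampling (LMC-TS) in linear contextual bandits. The proof looks at one Langevin epoch at a time. It then adds the inequality expressing the greedy choice of arm to a multiple of a truncated copy of itself, which leaves only a scalar random walk to control. It needs no saturated arms, no probability of optimism, and no tail inequality other than Markov's. The algorithm, step size, epoch length and regret bound are those of the original theorem. One correction is required: the printed value of $\beta^{-1}$ should be the value of $\beta^{-1/2}$. We prove that the statement is false without it.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks a feature vector from a changing set and receives a noisy linear reward. Thompson sampling makes this choice greedily for a randomly drawn parameter. Xu et al. (2022) proposed LMC-TS, which draws the parameter by noisy gradient descent started at the previous draw. Their main result, Theorem 4.2, is a $\widetilde O(d\sqrt{dT})$ regret bound, the rate that Agrawal and Goyal (2013) obtained for exact Gaussian sampling.

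The original proof has two long parts. The first unrolls the Langevin chain back to round one and estimates sums of products of noncommuting matrices. Ishfaq et al. (2024) carry this method over to linear MDPs. The second part follows Agrawal and Goyal (2013). It shows that the sample is optimistic with constant probability, deduces that an "unsaturated" arm is played with constant probability, and converts this into a regret bound.

Shorter versions of the second part are known. Abeille and Lazaric (2017) and Janz et al. (2024) average over optimistic parameters. Lee and Oh (2024) replace the averaging by Markov's inequality, and Perneczky et al. (2026) use the Gaussian Poincaré inequality. Each of these bounds a probability of optimism, controls the regret by a conditional expectation involving the width of the played arm, and then returns to realized widths. Other analyses avoid the probability of optimism by restricting the arm set (Abeille et al., 2025) or by changing the algorithm (Kitamura et al., 2026; Gopalan, 2027).

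**Our approach:** We condition on the warm start. The sample is then Gaussian, and all matrices in its description commute. The greedy choice of arm gives
$$\Delta_t+s_t(Z_t-2)\le u_t .$$
Here $\Delta_t$ is the regret in round $t$, $Z_t$ is a fresh standard normal variable, and $s_t$ and $u_t$ are scaled confidence widths of the optimal and played arms. Since $\Delta_t$ and $u_t$ are nonnegative, also $s_t(Z_t-2)_+\le u_t$. Adding a large multiple of this inequality to the first gives $s_t$ a coefficient with positive mean. The widths of the optimal arms therefore never have to be summed.

**Contributions.**

- We prove the regret bound of Xu et al. (2022) from first principles (Theorem 4.2). One induction replaces the first part of their proof, and the observation above replaces the second.
- The same argument shows that the logarithmic factor in the epoch length can be reduced to $O(\log(d+\log(T/\delta)))$ (Theorem 4.3).
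- We show that the printed temperature has to be corrected (Proposition 4.4).

**Notation.** We write $[T]=\{1,\dots,T\}$, $z_+=\max\{z,0\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The symbol $\preceq$ is the positive semidefinite order, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

## 2 Preliminary

**Linear Contextual Bandits.** In round $t$ the learner sees a nonempty compact set $\mathcal X_t\subset\mathbb R^d$, which may be infinite and may depend on the past. It plays $x_t\in\mathcal X_t$ and receives $r_t=x_t^\top\theta^*+\xi_t$. Let $x_t^*$ maximize $x^\top\theta^*$ over $\mathcal X_t$. All maximizers are chosen measurably. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=(x_t^*-x_t)^\top\theta^*\ge0 .$$
As in the proof of Xu et al. (2022), we bound this random sum with high probability.

**Ridge Regression.** For $\lambda>0$, let
$$V_t=\lambda I+\sum_{i<t}x_ix_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i<t}r_ix_i,\qquad \kappa_t=\frac{\lambda_{\max}(V_t)}{\lambda_{\min}(V_t)} .$$
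The loss $L_t(\theta)=\sum_{i<t}(x_i^\top\theta-r_i)^2+\lambda\|\theta\|_2^2$ has gradient $2V_t(\theta-\hat\theta_t)$.

## 3 Langevin Monte Carlo Thompson Sampling

**Algorithm 1** (LMC-TS; Xu et al., 2022). Set $\theta_0=0$. In round $t=1,2,\dots$:

1. Start from $\theta_{t,0}=\theta_{t-1}$.
2. For $k=1,\dots,K_t$, draw a fresh $\epsilon_{t,k}\sim\mathcal N(0,I)$ and set
$$\theta_{t,k}=\theta_{t,k-1}-\eta_t\nabla L_t(\theta_{t,k-1})+\sqrt{2\eta_t\beta_t^{-1}}\,\epsilon_{t,k}.$$
3. Set $\theta_t=\theta_{t,K_t}$ and play $x_t\in\arg\max_{x\in\mathcal X_t}x^\top\theta_t$.

Let $\mathcal F_t$ contain everything that precedes the Langevin steps of round $t$, including $\mathcal X_t$ and **all earlier Langevin noise**. Thus $V_t$, $\hat\theta_t$, $x_t^*$ and $\theta_{t-1}$ are $\mathcal F_t$-measurable, and the $\epsilon_{t,k}$ are independent of $\mathcal F_t$.

Throughout, the step size is $\eta_t=1/(4\lambda_{\max}(V_t))$, the epoch length $K_t$ is a positive integer determined by $V_t$, and $\beta_t^{-1/2}=\sigma$ is constant.

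**Proposition 3.1.** *If $K_t\ge2\kappa_t$, then*
$$\theta_t=\mu_t+\Sigma_t^{1/2}z_t,\qquad \mu_t=B_t\theta_{t-1}+(I-B_t)\hat\theta_t,$$
*where $z_t\sim\mathcal N(0,I)$ given $\mathcal F_t$. The matrices $B_t$ and $\Sigma_t$ are polynomials in $V_t$ with coefficients determined by $V_t$, and*
$$0\preceq B_t\preceq e^{-K_t/(2\kappa_t)}I,\qquad \tfrac14\sigma^2V_t^{-1}\preceq\Sigma_t\preceq\sigma^2V_t^{-1}. \tag{1}$$

*Proof.* With $A=I-2\eta_tV_t$, one step reads
$$\theta_{t,k}-\hat\theta_t=A(\theta_{t,k-1}-\hat\theta_t)+\sigma\sqrt{2\eta_t}\,\epsilon_{t,k}.$$
So the representation holds with $B_t=A^{K_t}$ and $\Sigma_t=2\eta_t\sigma^2\sum_{k=0}^{K_t-1}A^{2k}$. An eigenvalue $v$ of $V_t$ gives the eigenvalue $a=1-2\eta_tv\in[\frac12,1-\frac1{2\kappa_t}]$ of $A$. The corresponding eigenvalues of $B_t$ and $\Sigma_t$ are
$$a^{K_t}\le e^{-K_t/(2\kappa_t)}\le\frac12\qquad\text{and}\qquad\frac{\sigma^2}{v}\cdot\frac{1-a^{2K_t}}{1+a}\in\Big[\frac{\sigma^2}{4v},\frac{\sigma^2}{v}\Big].\qquad\square$$

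This one-epoch calculation is standard. It opens the proof of Proposition A.1 in Xu et al. (2022) and appears in Lemma C.2 of Kuang et al. (2023). We will not need to expand $\theta_{t-1}$ any further.

## 4 Theoretical Analysis of LMC-TS for Linear Contextual Bandits

**Assumption 4.1.** We have $\|\theta^*\|_2\le1$, and $\|x\|_2\le1$ for every arm. The noise is conditionally $R$-subGaussian:
$$\mathbb E\big[e^{\alpha\xi_t}\mid\mathcal F_t,(\epsilon_{t,k})_k\big]\le e^{\alpha^2R^2/2}\qquad\text{for all }\alpha\in\mathbb R .$$

**Theorem 4.2** (Theorem 4.2 of Xu et al., 2022, with the temperature corrected). *Let Assumption 4.1 hold and let $\delta\in(0,1)$. Run Algorithm 1 with*
$$\eta_t=\frac1{4\lambda_{\max}(V_t)},\qquad K_t\ge\kappa_t\log\Big(3R\sqrt{2dT\log(T^3/\delta)}\Big),\qquad\beta_t^{-1/2}=4R\sqrt{d\log(T^3/\delta)} .$$
*With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le CRd\log(1/\delta)\sqrt{dT\log^3\big(1+T/(\lambda d)\big)}. \tag{2}$$
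*The constant $C$ is absolute for $\lambda=1$, $R\ge1$ and $\delta\le1/2$. In general it depends only on an upper bound $M$ for $\lambda$, $1/\lambda$, $1/R$ and $1/\log(1/\delta)$.*

The norm bounds and the convention on $C$ are implicit in the original proof, which uses the confidence radius for $\lambda=1$ and absorbs additive constants into $R$ and $\log(1/\delta)$. Some such convention is needed, because the right side of (2) tends to zero as $R\to0$, $\lambda\to\infty$ or $\delta\to1$.

Theorem 4.2 follows by substitution from a bound whose constant is absolute for all parameter values. Define
$$\nu=1+\frac1\lambda,\qquad\ell=\log\Big(1+\frac T{\lambda d}\Big),$$
$$\gamma=R\sqrt{d\ell+2\log(3T/\delta)}+\sqrt\lambda,\qquad q=\sqrt{2d+4\log(3T/\delta)} .$$
The number $\gamma$ will bound the regression error, and $q$ will bound $\|z_t\|_2$.

**Theorem 4.3.** *Let Assumption 4.1 hold and let $\delta\in(0,1)$. Suppose that $\sigma\ge2\gamma$ and $K_t\ge\kappa_t\log(16\nu q^2)$ for all $t\in[T]$. With probability at least $1-\delta$,*
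$$\mathrm{Reg}(T)\le C\sigma\sqrt\nu\,\Big(q\sqrt{dT\ell}+\log(3/\delta)\Big),$$
*where $C$ is an absolute constant.*

Xu et al. (2022) print $\beta_t^{-1}$ where Theorem 4.2 has $\beta_t^{-1/2}$. The square root is lost in the proof of their Lemma A.5, where the factor $1/\beta_T$ in a variance bound passes unchanged to the standard deviation. No proof can recover the printed version.

**Proposition 4.4.** *Replace the temperature in Theorem 4.2 by $\beta_t^{-1}=4R\sqrt{d\log(T^3/\delta)}$. Then the conclusion fails for every constant $C$, even when $R=\lambda=1$ and $\delta=1/4$.*

**Remark 4.5.** The shortest earlier argument we know for turning properties of a sampler into regret is Theorem 2 of Lee and Oh (2024), stated for a fixed arm set. Applying it here would still require our analysis of the sampler (Proposition 3.1 and Lemma A.1). One would then bound the joint probability of optimism and concentration, derive a bound in terms of expected widths, and convert back to realized widths. We replace these three steps by the pathwise inequalities (3)–(4) and the scalar Lemma A.2.

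Projecting the sample on $x_t^*$ goes back to Agrawal and Goyal (2013). Our use of nonnegativity is related to the Markov step of Lee and Oh, and to "optimism in expectation" (Hamidi and Bayati, 2020a; Kitamura et al., 2026). Kitamura et al. obtain a positive mean by putting an absolute value into the algorithm. Here a positive part appears only in the analysis. We have not seen this step elsewhere.

**Remark 4.6.** Keeping the learner's randomness in the filtration is standard for ensemble sampling (Janz et al., 2024; Lee and Oh, 2024). Mazumdar et al. (2020) control Langevin warm starts by induction in multi-armed bandits. Here the larger filtration also avoids a gap in Proposition A.1 of Xu et al. (2022), which treats all past Langevin noise as Gaussian given the past arms and rewards. The arms carry information about that noise: if $\mathcal X_1=\{-1,1\}$, then $x_1$ is the sign of $\theta_1$.

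## 5 Conclusions

The regret bound for LMC-TS follows from the law of one epoch, an induction on the warm start, and the nonnegativity of regret. The last step uses only that the sample is conditionally Gaussian, with an accurate mean and a covariance comparable to $\sigma^2V_t^{-1}$. It therefore also covers exact linear Thompson sampling, where $B_t=0$ and $\Sigma_t=\sigma^2V_t^{-1}$. We have not optimized the absolute constants.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Abeille, M., Janz, D., and Pike-Burke, C. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.
- Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. *Electronic Journal of Statistics* 11(2):5165–5197, 2017.
- Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
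- Gopalan, A. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.
- Hamidi, N. and Bayati, M. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020a.
- Hamidi, N. and Bayati, M. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020b.
- Ishfaq, H. et al. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR, 2024. arXiv:2305.18246.
- Janz, D., Litvak, A. E., and Szepesvári, C. Ensemble sampling for linear bandits: small ensembles suffice. NeurIPS, 2024. arXiv:2311.08376.
- Kitamura, T., Liu, S., and Szepesvári, C. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.
- Kuang, N. L., Yin, M., Wang, M., Wang, Y.-X., and Ma, Y.-A. Posterior sampling with delayed feedback for reinforcement learning with linear function approximation. arXiv:2310.18919, 2023.
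- Lee, H. and Oh, M. Improved regret of linear ensemble sampling. arXiv:2411.03932, 2024.
- Mazumdar, E., Pacchiano, A., Ma, Y.-A., Bartlett, P. L., and Jordan, M. I. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.
- Perneczky, T., Abeille, M., and Janz, D. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431, 2026.
- Xu, P., Zheng, H., Mazumdar, E., Azizzadenesheli, K., and Anandkumar, A. Langevin Monte Carlo for contextual bandits. ICML, 2022. arXiv:2206.11254.

## A Proof of the Regret Bound for Linear Contextual Bandits

We use two lemmas, both proved in Appendix B. The first controls the warm start.

**Lemma A.1.** *Under the hypotheses of Theorem 4.3, with probability at least $1-2\delta/3$,*
$$\|\mu_t-\theta^*\|_{V_t}\le\sigma\quad\text{and}\quad\|\theta_t-\theta^*\|_{V_t}\le2\sigma q\qquad\text{for all }t\in[T].$$

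The second says that a random walk with positive drift rarely falls far below zero. For $Z\sim\mathcal N(0,1)$, put
$$c=\frac{3}{\mathbb E(Z-2)_+},\qquad\psi(z)=(z-2)+c\,(z-2)_+,$$
so that $\mathbb E\psi(Z)=1$.

**Lemma A.2.** *Let $b>0$ be a constant and let $s_t\in[0,b]$ be $\mathcal F_t$-measurable. Let $Z_t$ be $\mathcal F_{t+1}$-measurable and standard normal given $\mathcal F_t$. With probability at least $1-\delta/3$,*
$$-\sum_{t=1}^Ts_t\psi(Z_t)\le C_1b\log(3/\delta),$$
*where $C_1$ is an absolute constant.*

*Proof of Theorem 4.3.* Let $s_t=\|x_t^*\|_{\Sigma_t}$. By Proposition 3.1, $x_t^{*\top}(\theta_t-\mu_t)=s_tZ_t$, where $Z_t$ is standard normal given $\mathcal F_t$. (If $x_t^*=0$, take $Z_t$ to be the first coordinate of $z_t$.) By (1),
$$\tfrac12\sigma\|x_t^*\|_{V_t^{-1}}\le s_t\le\sigma\sqrt\nu .$$

Work on the event of Lemma A.1. Cauchy–Schwarz gives $x_t^{*\top}(\mu_t-\theta^*)\ge-\sigma\|x_t^*\|_{V_t^{-1}}\ge-2s_t$, and so $x_t^{*\top}(\theta_t-\theta^*)\ge s_t(Z_t-2)$. Since $x_t$ is greedy for $\theta_t$,
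$$\Delta_t+s_t(Z_t-2)\;\le\;x_t^{*\top}\theta_t-x_t^\top\theta^*\;\le\;x_t^\top(\theta_t-\theta^*)\;\le\;2\sigma q\|x_t\|_{V_t^{-1}}=:u_t. \tag{3}$$
Because $\Delta_t\ge0$ and $u_t\ge0$, (3) implies $s_t(Z_t-2)_+\le u_t$. Adding $c$ times this to (3) gives
$$\Delta_t\le(1+c)\,u_t-s_t\psi(Z_t). \tag{4}$$

Now sum over $t$. Cauchy–Schwarz and Lemma C.1 give $\sum_tu_t\le2\sigma q\sqrt{\nu dT\ell}$. By Lemma A.2 with $b=\sigma\sqrt\nu$ and a union bound, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le2(1+c)\,\sigma q\sqrt{\nu dT\ell}+C_1\sigma\sqrt\nu\log(3/\delta).\qquad\square$$

*Proof of Theorem 4.2.* It remains to substitute the parameters. Write $h=\log(1/\delta)$ and $\iota=\log(T^3/\delta)$, so that $\sigma=4R\sqrt{d\iota}$. The symbols $\lesssim$ and $\gtrsim$ hide factors depending only on $M$. Let $C_0$ be large enough in terms of $M$.

If $T\le C_0d^2h^2$, the trivial bound $\mathrm{Reg}(T)\le2T$ suffices. Indeed $\ell\gtrsim\min\{1,T/d\}$, so
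$$Rdh\sqrt{dT\ell^3}\gtrsim\min\{d^{3/2}h\sqrt T,\;hT^2\}\gtrsim T .$$

Suppose $T>C_0d^2h^2$. By the choice of $C_0$, we have $T\ge d^2$, and $T$ and $\iota$ exceed any required function of $M$. In particular $\ell\le\iota$ and $\log(3T/\delta)\le\iota$, whence
$$q^2\le6d\iota,\qquad\gamma\le R\sqrt{3d\iota}+\sqrt\lambda\le2R\sqrt{d\iota}=\sigma/2 .$$
Also $d\iota\le(3M+1)\,dh\sqrt T\le(3M+1)\,T/\sqrt{C_0}$. For large $C_0$ this gives
$$16\nu q^2\le96\nu d\iota\le3R\sqrt{2dT\iota}.$$
Both hypotheses of Theorem 4.3 therefore hold.

Finally, $T\ge d^2$ gives $\ell\gtrsim\log T\ge1$, and so $\iota\lesssim h\ell$. Since $\log(3/\delta)\le\iota\lesssim\sqrt{\iota T}$, Theorem 4.3 yields
$$\mathrm{Reg}(T)\lesssim Rd\iota\sqrt{dT\ell}\lesssim Rdh\sqrt{dT\ell^3}.\qquad\square$$

## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

Since $\mathbb E\exp(\|z_t\|_2^2/4)=2^{d/2}$, Markov's inequality gives $\mathbb P(\|z_t\|_2>q)\le\delta/(3T)$. By Lemma C.2 and a union bound, with probability at least $1-2\delta/3$,
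$$\|z_t\|_2\le q\quad\text{and}\quad\|\hat\theta_t-\theta^*\|_{V_t}\le\gamma\le\sigma/2\qquad\text{for all }t\in[T].$$
On this event we argue by induction, with the hypothesis
$$\|\theta_{t-1}-\theta^*\|_{V_t}\le2\sigma q\sqrt\nu. \tag{5}$$
For $t=1$ the left side is at most $\sqrt\lambda\le\sigma$.

Assume (5). The matrices $B_t$ and $\Sigma_t$ commute with $V_t$, and $0\preceq B_t\preceq I/(4q\sqrt\nu)$ by (1). Hence
$$\|\mu_t-\theta^*\|_{V_t}\le\frac{\|\theta_{t-1}-\theta^*\|_{V_t}}{4q\sqrt\nu}+\|\hat\theta_t-\theta^*\|_{V_t}\le\sigma,$$
$$\|\theta_t-\theta^*\|_{V_t}\le\sigma+\sigma\|z_t\|_2\le2\sigma q .$$
Since $x_tx_t^\top\preceq I\preceq V_t/\lambda$, we have $V_{t+1}\preceq\nu V_t$. This gives (5) for $t+1$. $\square$

### B.2 Proof of Lemma A.2

The function $m(\alpha)=\mathbb Ee^{-\alpha\psi(Z)}$ is finite and differentiable, because $\psi$ grows at most linearly. As $m(0)=1$ and $m'(0)=-1$, there is an absolute $\alpha_0>0$ such that $m\le1$ on $[0,\alpha_0]$. Thus
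$$\mathbb E\big[e^{-\alpha_0s_t\psi(Z_t)/b}\mid\mathcal F_t\big]=m(\alpha_0s_t/b)\le1 .$$
By the tower rule, $\exp\big(-\frac{\alpha_0}b\sum_ts_t\psi(Z_t)\big)$ has mean at most one. Markov's inequality gives the claim with $C_1=1/\alpha_0$. $\square$

## C Auxiliary Lemmas

These two facts about ridge regression hold for any algorithm. The statements and arguments are standard (Abbasi-Yadkori et al., 2011), and we include them for completeness.

**Lemma C.1.** *We have $\det V_t\le\lambda^de^{d\ell}$ for $t\le T+1$, and $\sum_{t=1}^T\|x_t\|_{V_t^{-1}}^2\le\nu d\ell$.*

*Proof.* The first claim follows from $\operatorname{tr}V_t\le\lambda d+T$ and the AM–GM inequality. For the second, $w=\|x_t\|^2_{V_t^{-1}}$ is at most $1/\lambda$, so
$$w\le(1+w)\log(1+w)\le\nu\log(1+w)=\nu\log\frac{\det V_{t+1}}{\det V_t}.$$
Sum over $t$ and use the first claim. $\square$

**Lemma C.2.** *For each $t\in[T]$, $\mathbb P\big(\|\hat\theta_t-\theta^*\|_{V_t}>\gamma\big)\le\delta/(3T)$.*

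*Proof.* Let $y=R^{-1}\sum_{i<t}\xi_ix_i$. For fixed $g\in\mathbb R^d$, Assumption 4.1 and the tower rule give
$$\mathbb E\exp\big(g^\top y-\tfrac12g^\top(V_t-\lambda I)g\big)\le1 .$$
Integrating over $g\sim\mathcal N(0,I/\lambda)$ and completing the square, we get
$$\mathbb E\Big[(\lambda^d/\det V_t)^{1/2}\exp\big(\tfrac12\|y\|^2_{V_t^{-1}}\big)\Big]\le1 .$$
By Lemma C.1 and Markov's inequality, $\|y\|^2_{V_t^{-1}}\le d\ell+2\log(3T/\delta)$ with probability at least $1-\delta/(3T)$. The claim follows from $\hat\theta_t-\theta^*=V_t^{-1}(Ry-\lambda\theta^*)$ and $\lambda\|\theta^*\|_{V_t^{-1}}\le\sqrt\lambda$. $\square$

## D Proof of Proposition 4.4

This appendix is not used in the regret proof. The construction follows an idea of Hamidi and Bayati (2020b, Section 3.1): offer the zero arm together with a good arm whose reward is badly underestimated.

Let $\lambda=1$, $n=d-1\ge1$ and $\theta^*=e_d$. Let the $\xi_t$ be independent and uniform on $\{-R,R\}$. Offer $\mathcal X_t=\{e_t\}$ for $t\le n$, and $\mathcal X_t=\{0,x\}$ afterwards, where
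$$x=\frac1{\sqrt2}\Big(e_d-\frac1{R\sqrt n}\sum_{i\le n}\xi_ie_i\Big).$$
Then $\|x\|_2=1$ and $x^\top\theta^*=1/\sqrt2$, and Assumption 4.1 holds. For the parameters chosen below, the epoch length of Theorem 4.2 satisfies $K_t\ge2\kappa_t$.

Condition on $\xi_1,\dots,\xi_n$. Consider an auxiliary run that uses the same Langevin noise but is forced to play $0$ after round $n$. In this run $V_t$ is deterministic and diagonal. The $i$th coordinate of $\hat\theta_t$ is $\xi_i/2$ if $i\le\min\{n,t-1\}$, and zero otherwise.

By Proposition 3.1, the coordinates of $\theta_t$ are independent Gaussians. Each epoch moves the mean of a coordinate at least halfway to the corresponding coordinate of $\hat\theta_t$, without overshooting. It multiplies the variance by at most $1/4$ and then adds at most $\sigma^2$. Hence, for $t>n$:

- coordinate $i\le n$ has mean $p_{t,i}\xi_i$ with $p_{t,i}\in[1/4,1/2]$;
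- coordinate $d$ has mean zero;
- every coordinate has variance at most $2\sigma^2$.

So $x^\top\theta_t$ is Gaussian with mean at most $-R\sqrt{n/32}$ and variance at most $2\sigma^2$. If it is negative for all $n<t\le T$, the actual run coincides with the auxiliary run. The Gaussian tail bound and a union bound give
$$\mathbb P\Big(\mathrm{Reg}(T)=\frac{T-n}{\sqrt2}\;\Big|\;\xi_1,\dots,\xi_n\Big)\ge1-T\exp\Big(-\frac{R^2n}{128\sigma^2}\Big). \tag{6}$$

Now take the printed value $\sigma^2=4R\sqrt{d\log(T^3/\delta)}$ with $R=1$, $\delta=1/4$ and $T=d^4$, and let $d\to\infty$. The quantity $R^2n/\sigma^2$ has order $\sqrt{d/\log d}$. By (6), the regret has order $d^4$ with probability tending to one. The right side of (2) is only $O(d^{7/2}\log^{3/2}d)$. $\square$

The printed version also fails for arm sets fixed in advance. Take $d=2$ and $x=(e_2-e_1)/\sqrt2$, which is the construction above on the event $\xi_1=R$. Let $\delta=1/4$ and $T=R^4$, with $R\to\infty$ through the integers. By (6), the regret has order $R^4$ with probability at least $1/2-o(1)$, while the right side of (2) is $O(R^3\log^{3/2}R)$.
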